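\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\calB}{\mathcal{B}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Aug}{\operatorname{Aug}}

\begin{document}

\title{On blind spots and shortest side payments}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 91A12; Secondary 52A20}

\begin{abstract}
This paper gives a short proof of Laplace Mermoud's characterization of the blind spots of a balanced cooperative game. One implication comes from summing payments over a balanced collection. For the other, the required reallocation is the point of least norm in an explicit polytope of side payments. The proof starts from the definitions, and does not call on the Bondareva-Shapley Theorem, linear programming duality or cooperahedra. We also show that the characterization can fail for games that are not balanced, and give a version that holds for every game.
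\end{abstract}

\maketitle

\section{Introduction}

In the theory of von Neumann and Morgenstern~\cite{vNM}, a coalition contests an allocation by proposing another one, which it can afford and which each of its members prefers. An allocation often leaves several coalitions aggrieved, and what one of them proposes may harm another. Bondareva~\cite{Bon} and Shapley~\cite{Sha} showed that an allocation acceptable to all coalitions exists exactly when the game is \emph{balanced}. Their theorem does not say whether such an allocation dominates the current one, a question which is central to the work of Grabisch and Sudh\"olter~\cite{GS} on stable cores.

\medskip

Laplace Mermoud~\cite{LM} isolated an obstruction. In some regions of the space of allocations, which he calls \emph{blind spots}, no aggrieved coalition can raise the payments of all its members without lowering the payment of another aggrieved coalition. His main result~\cite[Theorem~7]{LM} recognizes the blind spots of a balanced game from the list of aggrieved coalitions alone.

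\medskip

The proof in~\cite{LM}, the only one we know of in the literature, has several layers. The Bondareva-Shapley Theorem is first used to describe the coalitions whose constraints are tight on the whole core. Both results are then applied to auxiliary games defined on set systems, to decide the nonemptiness of \emph{cooperahedra}, a class of polyhedra with strict and weak inequalities. Finally, this criterion is combined with a lemma of Grabisch and Sudh\"olter~\cite{GS}. A shorter route can be assembled from that lemma and from the description of unbalanced collections by side payments, which Billera, Moore, Moraites, Wang and Williams~\cite{BMMWW} obtain from the Hahn-Banach separation theorem. But that description contains the whole difficulty, so quoting it only moves the work elsewhere.

\medskip

The present paper proves the theorem directly, in two paragraphs. There is no auxiliary game, no core element and no preliminary lemma, and the only existence result we need is that a continuous function attains its minimum on a nonempty compact set. The proof also names the reallocation: it is the shortest side payment in an explicit polytope, and it serves for a whole region at once.

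\medskip

The ingredients are classical, and our contribution is to show that they suffice. Taking a nearest point is how von Neumann and Morgenstern~\cite[Section~16.3]{vNM} find a supporting hyperplane, and it is a standard way to prove Gordan's theorem~\cite{Gor}, of which the description in~\cite{BMMWW} is an instance. The vectors $\eta^T$ spanning our polytope are used by Laplace Mermoud~\cite{LM2} to study dynamics leading to the core. The last step of our first paragraph is the content of the lemma of Grabisch and Sudh\"olter.

\medskip

Section~\ref{sec: prelim} fixes the notation, and Section~\ref{sec: blind} contains the theorem and its complete proof. The next two sections are complements on which the proof does not depend. Section~\ref{sec: general} treats games that need not be balanced. Section~\ref{sec: converse} derives the description in~\cite{BMMWW} from the statement of the theorem, which explains why an argument of separation remains.

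\section{Preliminaries}\label{sec: prelim}

Let $N$ be a set of $n \geq 1$ players. A \emph{coalition} is a nonempty subset of $N$, and a \emph{game} $(N,v)$ is given by a map $v : 2^N \to \bbR$ with $v(\emptyset) = 0$. We write $\one^T \in \bbR^N$ for the indicator vector of $T$, and $x(T) = \langle x, \one^T \rangle = \sum_{i \in T} x_i$. The norm is the Euclidean one. A vector $x \in \bbR^N$ is a \emph{preimputation} if $x(N) = v(N)$, and a \emph{side payment} if $x(N) = 0$. The set of preimputations is denoted by $X(v)$.

\begin{definition}[Bondareva~\cite{Bon}, Shapley~\cite{Sha}] \leavevmode \newline
A collection $\calB$ of coalitions is \emph{balanced} if $\sum_{T \in \calB} \lambda_T \one^T = \one^N$ for some weights $\lambda_T > 0$. The game $(N,v)$ is \emph{balanced} if $\sum_{T \in \calB} \lambda_T v(T) \leq v(N)$ for every such collection and every such choice of weights.
\end{definition}

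A collection is \emph{unbalanced} if none of its subcollections, itself included, is balanced.

\medskip

The coalitions \emph{aggrieved} at a preimputation $x$ form the collection $\phi(x) = \{T \mid x(T) < v(T)\}$. The \emph{region} of a collection $\calC$ is $X_\calC(v) = \{x \in X(v) \mid \phi(x) = \calC\}$, and $\calC$ is \emph{feasible} if its region is nonempty. For a preimputation $x$ and a coalition $S$, the \emph{augmentation cone} and the \emph{domination cone} are
\begin{align*}
\Aug(x) & = \{y \in X(v) \mid y(T) \geq x(T) \text{ for all } T \in \phi(x)\}, \\
\delta_S(x) & = \{y \in X(v) \mid y_i > x_i \text{ for all } i \in S\}.
\end{align*}
A preimputation $y$ \emph{dominates} $x$ via $S$ if $y \in \delta_S(x)$ and $y(S) \leq v(S)$.

\begin{definition}[Laplace Mermoud~\cite{LM}] \leavevmode \newline
The region of a feasible collection $\calC$ is a \emph{blind spot} if $\Aug(x) \cap \delta_S(x) = \emptyset$ for all $x \in X_\calC(v)$ and all $S \in \calC$.
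\end{definition}

\section{Blind spots}\label{sec: blind}

For $S \in \calC$, we write $\calC_S = \calC \cup \{\{i\} \mid i \in S\}$. In~\cite{LM}, the balancedness of the game is not repeated in the statement of the next theorem, but it is the setting announced in the introduction, and the proof uses it. Example~\ref{ex: needed} below shows that it cannot be omitted.

\begin{theorem}[Laplace Mermoud~\cite{LM}]\label{th: main} \leavevmode \newline
Let $(N,v)$ be a balanced game and $\calC$ a feasible collection. The region $X_\calC(v)$ is not a blind spot if and only if $\calC_S$ is unbalanced for some $S \in \calC$.
\end{theorem}

\begin{proof}
Fix $x \in X_\calC(v)$ and $S \in \calC$. It suffices to show that $\Aug(x) \cap \delta_S(x)$ is nonempty if and only if $\calC_S$ is unbalanced.

\medskip

Let $y \in \Aug(x) \cap \delta_S(x)$, and suppose that $\calB \subseteq \calC_S$ is balanced with weights $\lambda_T$. Taking the scalar product of $\sum_{T \in \calB} \lambda_T \one^T = \one^N$ with $x$ and with $y$ gives
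\[
\sum_{T \in \calB} \lambda_T x(T) = v(N) = \sum_{T \in \calB} \lambda_T y(T).
\]
We have $y(T) \geq x(T)$ for all $T \in \calC_S$, strictly when $T$ is a singleton of $S$, so $\calB$ contains no singleton of $S$. Hence $\calB \subseteq \calC$, and $v(N) = \sum_{T \in \calB} \lambda_T x(T) < \sum_{T \in \calB} \lambda_T v(T)$, which is impossible in a balanced game.

\medskip

Conversely, let $\calC_S$ be unbalanced. In the convex hull of the side payments
\[
\eta^T = \one^T - \frac{\lvert T \rvert}{n} \one^N, \qquad T \in \calC_S,
\]
take a point $\sigma = \sum_T \mu_T \eta^T$ of least norm, where $\mu_T \geq 0$ and $\sum_T \mu_T = 1$. If $\sigma$ were zero, $\sum_T \mu_T \one^T$ would be a positive multiple of $\one^N$, and the coalitions with $\mu_T > 0$ would form a balanced collection. So $\sigma \neq 0$. For $T \in \calC_S$, the function $t \mapsto \lVert \sigma + t(\eta^T - \sigma) \rVert^2$ on $[0,1]$ is minimal at $0$, so its derivative $2 \langle \sigma, \eta^T - \sigma \rangle$ at $0$ is nonnegative. As $\sigma(N) = 0$, this reads
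\begin{equation}\label{eq: gain}
\sigma(T) = \langle \sigma, \eta^T \rangle \geq \lVert \sigma \rVert^2 > 0.
\end{equation}
Therefore $x + \sigma \in \Aug(x) \cap \delta_S(x)$.
\end{proof}

\begin{remark}\label{rem: dom}
The side payment $\sigma$ depends only on $\calC$ and $S$. By~\eqref{eq: gain}, for every $x \in X_\calC(v)$, the preimputation
\[
y = x + \frac{v(S) - x(S)}{\sigma(S)} \, \sigma
\]
dominates $x$ via $S$, pays exactly $v(S)$ to $S$, and strictly raises the payment of every aggrieved coalition.
\end{remark}

\begin{example}
In the four-player flow game of~\cite{LM}, the only coalition aggrieved at $x = (1,4,4,1)$ is $S = \{a,d\}$, whose worth is $4$. The shortest point in the convex hull of $\eta^{\{a\}}$, $\eta^{\{d\}}$ and $\eta^S = \eta^{\{a\}} + \eta^{\{d\}}$ is $\sigma = \frac{1}{2}\eta^S = \frac{1}{4}(1,-1,-1,1)$. Remark~\ref{rem: dom} gives $y = x + 4\sigma = (2,3,3,2)$, which is the counterproposal considered in~\cite{LM}.
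\end{example}

\section{Games that need not be balanced}\label{sec: general}

In an arbitrary game, the aggrieved coalitions may already contain a balanced collection. Their payments are then partly frozen, but some coalition may still be able to improve the payments of all its members.

\begin{example}\label{ex: needed}
On $N = \{a,b,c\}$, let $\calC = \{\{a\}, \{c\}, \{a,b\}\}$, and let $v$ equal $1$ on $\calC$ and $0$ elsewhere. Then $\phi(0) = \calC$ and $(1,-1,0) \in \Aug(0) \cap \delta_{\{a\}}(0)$, so $X_\calC(v)$ is not a blind spot. Yet every $\calC_S$ contains the partition $\{\{a,b\},\{c\}\}$.
\end{example}

The right criterion comes from running the same proof in a subspace. It can be seen as an instance of Motzkin's transposition theorem~\cite{Mot}, and the reduction parallels the passage from Gordan's theorem to Tucker's given by von Stengel~\cite[Section~7]{vS}, who follows Adler.

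\begin{proposition}\label{prop: general}
Let $(N,v)$ be any game and $\calC$ a feasible collection. The region $X_\calC(v)$ is not a blind spot if and only if, for some $S \in \calC$, no balanced subcollection of $\calC_S$ contains a singleton of $S$.
\end{proposition}

\begin{proof}
Necessity was shown in the proof of Theorem~\ref{th: main}, before the balancedness of the game was used. For sufficiency, let $\calU$ be the union of the balanced subcollections of $\calC_S$. Adding up their defining equations gives
\begin{equation}\label{eq: union}
\sum_{T \in \calU} w_T \one^T = k \one^N, \qquad \text{with all } w_T > 0 \text{ and } k \geq 0.
\end{equation}
Let $L$ be the space of side payments vanishing on every coalition of $\calU$, and let $\eta^T$ now be the orthogonal projection of $\one^T$ onto $L$. The collection $\calF = \calC_S \setminus \calU$ contains all the singletons of $S$. Take a convex combination $\sigma = \sum_{T \in \calF} \mu_T \eta^T$ of least norm.

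\medskip

If $\sigma = 0$, then $\sum_{T \in \calF} \mu_T \one^T$ is orthogonal to $L$, so that
\[
\sum_{T \in \calF} \mu_T \one^T + \sum_{T \in \calU} \alpha_T \one^T = \kappa \one^N
\]
for some real numbers $\alpha_T$ and $\kappa$. After adding a large multiple of~\eqref{eq: union}, all the $\alpha_T$ are positive, and hence so is $\kappa$. This gives a balanced subcollection of $\calC_S$ that meets $\calF$, against the definition of $\calU$. So $\sigma \neq 0$, and~\eqref{eq: gain} follows as before for all $T \in \calF$. Since $\sigma$ vanishes on $\calU$, we get $x + \sigma \in \Aug(x) \cap \delta_S(x)$ for every $x \in X_\calC(v)$.
\end{proof}

\section{Does the theorem need a separation argument?}\label{sec: converse}

Theorem~\ref{th: main} only concerns the special collections $\calC_S$, so one might hope that it is easier than the following result on arbitrary collections. However, four additional players suffice to deduce that result from the statement of the theorem.

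\begin{proposition}[Billera, Moore, Moraites, Wang and Williams~\cite{BMMWW}]\label{prop: BMMWW} \leavevmode \newline
If $\calF$ is an unbalanced collection on a set $M$ of $m \geq 1$ players, then some side payment on $M$ is positive on every coalition of $\calF$.
\end{proposition}

\begin{proof}[Proof from the statement of Theorem~\ref{th: main}]
Let $K = \{a,b,c,d\}$ be disjoint from $M$, let $N = M \cup K$, and set
\[
\calC = \big\{ \{a,b\}, \; K, \; M \cup \{d\} \big\} \cup \big\{ T \cup \{a,c\} \mid T \in \calF \big\}.
\]
Define $x$ by $x_i = 1/m$ on $M$ and $(x_a, x_b, x_c, x_d) = (-4,3,2,-2)$. Then $x(N) = 0$, and $x$ is negative on every coalition of $\calC$. Put $v(T) = 0$ for $T \in \calC$, and $v(T) = \min\{0, x(T)\}$ otherwise. The game is balanced because $v \leq 0 = v(N)$, and $\phi(x) = \calC$.

\medskip

Suppose that $\calC_{\{a,b\}}$ has a balanced subcollection. Extend its weights by zero, and let $\mu = \sum_{T \in \calF} \lambda_{T \cup \{a,c\}}$. The equations of players $c$ and $d$ give $\mu = 1 - \lambda_K = \lambda_{M \cup \{d\}}$, and those of the players in $M$ then give
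\[
\sum_{T \in \calF} \lambda_{T \cup \{a,c\}} \one^T = (1 - \mu) \one^M.
\]
If $\mu = 1$, only the right-hand side vanishes, and if $\mu < 1$, then $\calF$ has a balanced subcollection. Both are impossible, so $\calC_{\{a,b\}}$ is unbalanced.

\medskip

By Theorem~\ref{th: main}, there are $S \in \calC$ and a side payment $\sigma$ on $N$ which is nonnegative on the coalitions of $\calC$ and positive on the players of $S$. We have
\[
\sigma(M) = -\sigma(K) \leq 0 \qquad \text{and} \qquad \sigma_c = -\sigma(\{a,b\}) - \sigma(M \cup \{d\}) \leq 0.
\]
Thus $M \not\subseteq S$ and $c \notin S$, which leaves $S = \{a,b\}$. For every $T \in \calF$, it follows that
\[
\sigma(T) \geq -\sigma_a - \sigma_c = \sigma_b + \sigma(M \cup \{d\}) > 0.
\]
Subtracting $\sigma(M)/m \leq 0$ from each coordinate of the restriction of $\sigma$ to $M$ gives the required side payment.
\end{proof}

\section{Concluding remarks}

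We have seen that the characterization of the blind spots of a balanced game rests on one weighted sum and one shortest vector. Given an aggrieved coalition $S$, the shortest convex combination of the side payments $\eta^T$, for $T \in \calC_S$, settles the question either way. If it is zero, its coefficients exhibit a balanced collection that blocks every counterproposal of $S$ in the augmentation cone. Otherwise, it is the direction of such a counterproposal.

\medskip

Any proof of Theorem~\ref{th: main} yields Proposition~\ref{prop: BMMWW} through the finite verification of Section~\ref{sec: converse}. In this sense, the one existence argument we have kept is part of the theorem itself. The nonemptiness criterion for cooperahedra has other uses, but the study of blind spots does not require it.

\end{document}
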